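\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\indep}{\perp\!\!\!\perp}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\jump}{jump}
\DeclareMathOperator{\dist}{dist}

\title{\bf Placebo Discontinuity Design\\ without a Placebo Treatment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
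\maketitle

\begin{abstract}
\noindent
Manipulation of the running variable biases a regression discontinuity design (RDD). The placebo discontinuity design of Singh and Stewart removes the bias with a placebo outcome and a placebo treatment, which must be excluded from the outcome and as rich as the confounder. We show that the running variable can replace the placebo treatment, despite having an unknown direct effect. We assume that this effect is additive, and that confounding bridges exist for the outcome weighted by functions of the placebo outcome. We give a necessary and sufficient condition for identification that involves no outcome data. Our main theorem verifies it for a large class of sorting mechanisms, including any score with Gaussian noise that is manipulated through finitely many unknown technologies. The confounder may be continuous, its measurement law is unknown, the outcome may be binary, and treatment effects are unrestricted. With Laplace noise the conclusion can fail. We give a consistent nonparametric estimator. With finite-dimensional bridges, a second estimator has the same limit distribution as an RDD that is told the correct adjustment.
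\end{abstract}

\section{Introduction}

A regression discontinuity design (RDD) compares units on the two sides of a cutoff that determines treatment. The comparison is causal if the two groups are alike (Hahn et al., 2001), and it is suspect if units can manipulate the running variable (Lee, 2008; McCrary, 2008). Applied work therefore checks whether a placebo outcome, which the treatment cannot affect, jumps at the cutoff.

Singh and Stewart (2025) turn a failed check into a correction. They subtract a weighted jump in the placebo outcome from the jump in the outcome. Learning the weight takes a second variable, a placebo treatment, which must be excluded from both outcomes and complete for the unobserved confounder. This is the demanding part of their design. Placebo outcomes appear in most balance tables, while credible placebo treatments are rare. A binary one, such as the night-birth indicator in their birth-weight example, can be complete only for a binary confounder. Can the placebo outcome carry the correction alone?

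The running variable is a natural substitute for the placebo treatment. It is continuous, it predicts the confounder, and it is already assumed to be excluded from the placebo outcome. The obstacle is its direct effect on the outcome, which is the reason that an RDD looks only near the cutoff. We show that an unknown additive direct effect can be separated from confounding, and we make three contributions.

First, we find exactly what the data leave undetermined. Consider the regressions on the running variable of all functions of the placebo outcome. The direct effect is determined up to a \emph{multiplier} of this space, that is, a function whose product with every such regression is another such regression (Lemma~\ref{lem:factuals} and Theorem~\ref{thm:exact}). Second, our main result shows that all multipliers are constant for a large class of sorting mechanisms (Theorem~\ref{thm:main}). In a canonical model of a manipulated test score, identification then needs no placebo treatment, no completeness condition on the running variable, and no overlap at the cutoff (Corollary~\ref{cor:score}). Third, we construct estimators. With finite-dimensional bridges, the weight on the placebo jump is estimated at rate $n^{-1/2}$, so ordinary RDD inference on the adjusted outcome is valid (Theorem~\ref{thm:clt}). The price is additivity, which Singh and Stewart impose only for estimation, and a stronger form of their bridge assumption.

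Conceptually, we build on negative control methods, which use two proxies (Miao et al., 2018; Deaner, 2018). Work on invalid placebo treatments retains some valid ones (Rakshit et al., 2025). With one proxy, identification is known when the measurement law is given (Kuroki and Pearl, 2014; Vollmer et al., 2026), when the proxy measures the untreated outcome itself (Park et al., 2024), when the outcome is deterministic (Xu and Gretton, 2023), or when the system is linear and non-Gaussian (Kivva et al., 2023). We assume none of these.

The closest ideas come from the study of measurement error. Lewbel (2007) identifies the effect of a misclassified binary regressor using a three-valued variable that may enter the outcome additively. Our two-type illustration in Section~\ref{sec:example} is a version of his argument, and is also related to identification through heteroskedasticity (Lewbel, 2012). Ben-Moshe et al.\ (2017) use an additive covariate in place of an instrument, under classical error and a location model for the latent regressor. Schennach and Hu (2013), Kitamura and Laage (2018), and Hu et al.\ (2022) use independent additive noise in the outcome. Our restrictions on the outcome concern only its conditional mean, and they allow it to depend on the proxy given the confounder.

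We also contribute to work on manipulated designs. Gerard et al.\ (2020) bound the effect, and Fr\"olich and Huber (2019) adjust for observed confounders. Eckles et al.\ (2020) exploit noise in the running variable when its law is known and it has no direct effect. Noise plays a different role here: its scale is unknown, it may affect the outcome, and only the analyticity of its density matters.

Section~\ref{sec:example} gives an example, Section~\ref{sec:id} treats identification, and Sections~\ref{sec:est} and~\ref{sec:inf} treat estimation and inference. Section~\ref{sec:disc} discusses limitations. The appendices contain the proofs.

\section{Example: A manipulated test score}\label{sec:example}

A scholarship $A$ is awarded when a recorded score $D$ is at least zero. The outcome $Y$ is graduation, and the placebo outcome $W$ is a record from an earlier year. A student's unobserved type $U$ may include ability, resources and connections. Before manipulation the score is
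\[
D^{\circ}=\theta(U)+\sigma(U)\nu,\qquad \nu\sim N(0,1),\qquad \nu\indep(U,W),\qquad \inf_u\sigma(u)>0,
\]
where $\theta$ and $\sigma$ are unknown. Let $\mathsf n_u$ be its density given $U=u$.

There are $J$ ways to cross the cutoff, such as a regrade or an appeal. Given $(U,W)$ and $D^\circ=d<0$, the student uses method $j$ with probability $p_j(U)\alpha_j(d)$. The propensity $p_j\in[0,1]$ is arbitrary. The profile $\alpha_j$ is continuous on $(-\infty,0]$, zero up to $-r_j$, and positive on $(-r_j,0)$, with $r_1>\dots>r_J>0$. A student who uses method $j$ draws a recorded score from a density $\ell_j(\cdot\mid d)$ on $[0,\infty)$, uniformly bounded and right-continuous at zero. The density of $D$ given $U=u$ is then
\begin{equation}\label{eq:score}
\begin{aligned}
f(d\mid u)&=\mathsf n_u(d)\Big\{1-\sum_j p_j(u)\alpha_j(d)\Big\}\quad(d<0),\\
f(0\mid u)&=\mathsf n_u(0)+\sum_j p_j(u)\int_{-r_j}^0 \mathsf n_u(x)\alpha_j(x)\ell_j(0\mid x)\,dx .
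\end{aligned}
\end{equation}
None of these ingredients is known. We take $\epsilon>r_1$ and suppose that the marginal density of $D$ is bounded away from zero on $[-\epsilon,0)$. Some types may still be absent just below the cutoff.

Below the cutoff, graduation varies with the score both directly and through the mix of types. The regression of $Y$ on $D$ cannot separate the two, but the covariance of $Y$ with $W$ can. To see why, suppose there are two types, with placebo means $\mu_0\neq\mu_1$ and a gap $\gamma(\mu_1-\mu_0)$ in mean outcomes. Suppose that this gap and the within-type covariances do not depend on $d$. With $\mu(d)=\E[W\mid D=d]$, the law of total covariance gives
\[
\Cov(W,Y\mid D=d)=\{\text{affine function of }\mu(d)\}+\gamma\{\mu(d)-\mu_0\}\{\mu_1-\mu(d)\}.
\]
This is a quadratic in $\mu(d)$ with leading coefficient $-\gamma$, and the direct effect has dropped out. Subtracting $\gamma$ times the placebo jump from the outcome jump removes the bias.

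The calculation seems to depend on there being two types. We show that its conclusion extends to a general $U$.

\section{Identification: The running variable as its own placebo treatment}\label{sec:id}

\subsection{Notation}

The design is sharp, with $A=1\{D\ge0\}$ and $Y=Y(A)$. The running variable has a positive density on a window $I=[-\epsilon,0)$. The confounder $U$ takes values in an arbitrary measurable space. Its law given $D=d$ is continuous in total variation on $I$, and has a total variation limit at zero from each side. The two limits may differ.

Write $\E_d$ for expectation given $D=d\in I$, and $\E_-$ for its limit as $d\uparrow0$. Write $\E_+$ for expectation over the units at the cutoff, whose observed moments are limits from the right. The target is that of Singh and Stewart,
\[
\tau_0=\E_+[Y(1)-Y(0)].
\]
The standard RDD estimand is $\tau^y=\E_+Y-\E_-Y$. For a function $h$ of the placebo outcome, let $\Delta h=\E_+h(W)-\E_-h(W)$.

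Fix a Banach space $\cB$ of bounded measurable functions of $w$ that contains the constants and whose norm dominates the supremum norm. The leading choice is the space of all bounded measurable functions. Section~\ref{sec:est} also uses a finite-dimensional space.

\subsection{Assumptions}

\begin{assumption}[Placebo outcome]\label{a:placebo}
$W\indep D\mid U$.
\end{assumption}

This is the usual placebo restriction. We write $\kappa h(u)=\E[h(W)\mid U=u]$. The measurement law $\kappa$ is unknown.

\begin{assumption}[Continuity and additivity]\label{a:add}
For $d\in I$, and for the units at the cutoff $d=0$,
\[
\E[Y(0)\mid D=d,U,W]=g(d)+b(U,W),
\]
where $g$ is continuous on $[-\epsilon,0]$ and $b$ is bounded.
\end{assumption}

Both functions are unknown, and $Y(1)$ is unrestricted. Because $b$ depends on $W$, the placebo outcome may affect the outcome or share further causes with it. Thus $U$ need only contain what drives sorting.

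\begin{assumption}[Confounding bridges]\label{a:bridge}
For each $\varphi\in\cB$ there is $h_\varphi\in\cB$ such that
\[
\E_d[b(U,W)\varphi(W)]=\E_d[h_\varphi(W)]\qquad\text{for all }d\in I.
\]
For $\varphi=1$, the same equality holds under $\E_+$.
\end{assumption}

A sufficient condition, which does not involve sorting, is
\begin{equation}\label{eq:strong}
\E[b(U,W)\varphi(W)\mid U]=\kappa h_\varphi(U).
\end{equation}
With $\varphi=1$, this is the bounded bridge that Singh and Stewart assume below the cutoff. It says that a comparison that balances the placebo outcome also balances the confounded part of the outcome. We ask for the same within subgroups defined by $W$.

\begin{example}[Measurement laws]\label{ex:bridge}
Let $\cB$ contain all bounded measurable functions. Condition~\eqref{eq:strong} holds in each of these cases.
\begin{enumerate}[label=(\alph*)]
\item $U$ takes finitely many values, and the laws of $W$ given $U$ are linearly independent. Then $\kappa$ is onto.
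\item $W$ and $U$ share a space, and $W=U$ with conditional probability at least $p>1/2$. The error is otherwise arbitrary. Then $\|\mathrm{id}-\kappa\|\le2(1-p)<1$, so $\kappa$ is invertible.
\item $U$ is real, $W-U$ is independent Laplace noise of scale $s$, and $b$ has two bounded derivatives in $u$. The derivative of the Laplace density has bounded variation, so the left side $\psi(u)$ of \eqref{eq:strong} has a bounded Lipschitz derivative. Then $h_\varphi=\psi-s^2\psi''$ is a bounded bridge.
\end{enumerate}
The analyst need not know which case applies. The list does not include a continuous $U$ measured by $W$ with Gaussian error, for which \eqref{eq:strong} generally fails.\hfill$\triangleleft$
\end{example}

\begin{assumption}[Relevance]\label{a:rel}
If $h\in\cB$ and $\E_dh(W)=0$ for all $d\in I$, then $\E_+h(W)=0$.
\end{assumption}

Relevance concerns only the observed law of $(D,W)$. It says that the placebo outcome jumps only in directions in which it also varies below the cutoff.

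\subsection{Main identification result}

Let $\cH=\{d\mapsto\E_dh(W):h\in\cB\}$ be the space of placebo regressions on $I$. Its members are continuous and have left limits at zero.

\begin{definition}[Multiplier]
A function $\delta$ on $I$ is a multiplier if $\delta\cH\subset\cH$. Since $1\in\cH$, a multiplier can be written as $\delta(d)=\E_dh(W)$ with $h\in\cB$. Its jump is $\jump(\delta)=\Delta h$. Under Assumption~\ref{a:rel}, this does not depend on the choice of $h$.
\end{definition}

Call a function $\tilde g$ on $I$ \emph{compatible} if, for every $\varphi\in\cB$, some $\tilde h_\varphi\in\cB$ satisfies
\begin{equation}\label{eq:moment}
\E_d\big[\{Y-\tilde g(d)\}\varphi(W)-\tilde h_\varphi(W)\big]=0\qquad\text{for all }d\in I.
\end{equation}
Only observed variables appear in \eqref{eq:moment}. The equation for $\varphi=1$ cannot be used alone, because any member of $\cH$ can be moved between $\tilde g$ and the bridge.

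\begin{lemma}[Factuals]\label{lem:factuals}
Under Assumptions~\ref{a:placebo}--\ref{a:bridge}, $\tilde g$ is compatible if and only if $\tilde g-g$ is a multiplier. If Assumption~\ref{a:rel} also holds, then every solution of \eqref{eq:moment} satisfies
\[
\tau^y-\Delta\tilde h_1=\tau_0+\jump(\tilde g-g).
\]
\end{lemma}

We say that $\tau_0$ is identified if it has the same value in all models that satisfy Assumptions~\ref{a:placebo}--\ref{a:rel} and generate the observed law. Rival models may have different confounders.

\begin{theorem}[Exact condition]\label{thm:exact}
Let Assumptions~\ref{a:placebo}--\ref{a:rel} hold. If every multiplier has jump zero, then $\tau_0$ is identified. The converse holds provided that $\E[\,|Y-g(D)-b(U,W)|\mid D,U,W]$ is bounded away from zero on $\{D\in I\}$.
\end{theorem}

Whether a placebo treatment is needed therefore depends only on the law of $(D,W)$. Our main result settles the matter for the following class.

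\begin{assumption}[Sorting]\label{a:sort}
For some finite $K$ and every $d\in I$, the law of $U$ given $D=d$ has density
\[
\sum_{j=1}^K a_j(d)\,F_j\{t(d),u\}
\]
with respect to the law of $U$. The real functions $a_j$ and $t$ are arbitrary. Each $F_j(z,u)$ is measurable in $u$ and entire in $z$, with $\E\sup_{|z|\le R}|F_j(z,U)|<\infty$ for every $R$.
\end{assumption}

By Bayes' rule, this is a condition on $f(d\mid u)$. If the $F_j$ do not depend on $z$, it describes units that choose among $K$ strategies with arbitrary type-dependent probabilities. This covers every finite confounder. With $K=1$, it includes Gaussian noise on an unknown scale $t$, and exponential families in $t(d)$ with a bounded natural parameter. The coefficients $a_j$ allow manipulation, which need not be analytic. None of $K$, $a_j$, $t$ and $F_j$ is known.

\begin{theorem}[Identification without a placebo treatment]\label{thm:main}
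Let Assumption~\ref{a:placebo} hold. If Assumption~\ref{a:sort} holds, or if $\cH$ is finite-dimensional, then every multiplier is constant. If Assumptions~\ref{a:add} and~\ref{a:bridge} also hold, then $g$ is identified up to an additive constant. Adding Assumption~\ref{a:rel}, every solution of \eqref{eq:moment} gives
\[
\tau_0=\tau^y-\Delta\tilde h_1 .
\]
\end{theorem}

Assumption~\ref{a:sort} is required only of the true process. Rival models may sort in any way, because $\cH$ is observed.

The idea of the proof is that each value $\delta(d)$ of a multiplier is an eigenvalue of one bounded operator, whose eigenvector is the law of $W$ given $D=d$. Under Assumption~\ref{a:sort}, these eigenvectors lie in a family of subspaces of dimension at most $K$ that extends analytically to the complex plane. We use Liouville's theorem to show that such a family carries only countably many eigenvalues. A continuous function on an interval with countably many values is constant.

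The eigenvector observation is classical (Duren et al., 1969), as is its consequence that a Banach space of entire functions has only constant multipliers. Analytic families of eigenspaces are the subject of Cowen and Douglas (1978). Manipulation calls for more, since the members of $\cH$ are no longer analytic and the subspaces need not be invariant. Lemma~\ref{lem:eig} supplies that step.

\begin{corollary}[Manipulated test score]\label{cor:score}
In model~\eqref{eq:score}, Assumptions~\ref{a:placebo}, \ref{a:rel} and~\ref{a:sort} hold for every law of $(U,W)$. Hence Assumptions~\ref{a:add} and~\ref{a:bridge} suffice to identify $\tau_0$.
\end{corollary}

Relevance is automatic here because the students who appear above the cutoff are those missing below it. The next result shows that neither the sorting condition nor additivity can simply be deleted.

\begin{proposition}[Limits]\label{prop:limits}
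Let $\cB$ contain all bounded measurable functions.
\begin{enumerate}[label=(\alph*)]
\item There are two models with $f(d\mid u)=\frac12e^{-|d-u|}$ on $I$ that satisfy Assumptions~\ref{a:placebo}--\ref{a:rel} and \eqref{eq:strong}, generate the same observed law, and have different values of $\tau_0$.
\item Consider models with a binary outcome, $W\indep(Y,D)\mid U$, and finitely many types. Suppose that the type shares are bounded away from zero, and that the placebo laws of the types are linearly independent with bounded likelihood ratios. Replace Assumption~\ref{a:add} by continuity of $\E[Y(0)\mid D=d,U]$ in $d$. Within this class, $\tau_0$ is not identified at any model with $\tau^y\ne\tau_0$.
\end{enumerate}
\end{proposition}

\begin{remark}[Continuous treatments]
The identification of $g$ does not use the cutoff. If $D$ is a continuous treatment and $g$ is its causal effect, Theorem~\ref{thm:main} identifies the contrasts $g(d)-g(d')$ from one proxy with an unknown measurement law.\hfill$\triangleleft$
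\end{remark}

\section{Estimation: Regression on neighboring pairs}\label{sec:est}

\subsection{Finite-dimensional confounding bridges}

Like Singh and Stewart, we use bridges that are linear in the placebo outcome for inference. Let $W\in\mathbb R^q$ be a bounded vector, possibly a dictionary of transformations of the original placebo outcome. Put $X=(1,W^\top)^\top$, and let $\cB$ be the span of its coordinates.

Assumption~\ref{a:bridge} holds exactly for this $\cB$ when sorting has finite rank and the dictionary detects it. That is, suppose the densities of $U$ on $I$ and at the cutoff are linear combinations of $F_1(u),\dots,F_K(u)$, and the vectors $\E[F_j(U)X]$ are linearly independent. Then some $h_\varphi\in\cB$ solves the $K$ equations $\E[F_jh_\varphi]=\E[F_jb\varphi]$, however nonlinear $b$ is.

Let $\mu(d)=\E_dW$ and $x(d)=\E_dX$. Eliminating $g$ from \eqref{eq:moment} shows that, for some $\Gamma\in\mathbb R^{q\times(q+1)}$ and $\gamma\in\mathbb R^q$,
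\begin{equation}\label{eq:cov}
\Cov(W,Y\mid D=d)=\Gamma x(d)-\mu(d)\mu(d)^\top\gamma\qquad\text{for all }d\in I.
\end{equation}
Conversely, any solution of \eqref{eq:cov} gives a solution of \eqref{eq:moment}. Take $\tilde g=\E_dY-\gamma^\top\mu$ and $\tilde h_1=\gamma^\top W$, and use the rows of $\Gamma X$ as bridges for the coordinates of $W$. By Theorem~\ref{thm:main}, every solution therefore satisfies
\begin{equation}\label{eq:tau}
\tau_0=\tau^y-\gamma^\top\tau^w,\qquad \tau^w=\E_+W-\E_-W .
\end{equation}
Equation~\eqref{eq:cov} has finitely many unknowns and holds at a continuum of points, so the model is refutable.

\subsection{Algorithm}

Write \eqref{eq:cov} as $c(d)=R(d)\beta$, where $\beta$ stacks $\Gamma$ and $\gamma$. For units $i\neq j$, define
\[
c_{ij}=W_i(Y_i-Y_j),\qquad R_{ij}\beta=\Gamma X_i-W_iW_j^\top\gamma .
\]
If both units have score $d$, these are unbiased for $c(d)$ and $R(d)\beta$. We use one neighboring pair as the instrument for another. This combines differencing (Yatchew, 1997) with jackknife instruments (Angrist et al., 1999).

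\begin{enumerate}
\item Sort the observations in $I$ by $D$. Split them into consecutive blocks of size $k$, where $4\le k\le\sqrt n$, and discard the remainder.
\item Let $\hat M$ and $\hat v$ be the averages of $R_{ij}^\top R_{lm}$ and $R_{ij}^\top c_{lm}$ over all ordered quadruples of distinct units in a common block.
\item Set $\hat\beta=\hat M^\dagger\hat v$, where $\dagger$ inverts the eigenvalues above $n^{-1/4}$ and sets the others to zero. Extract $\hat\gamma$.
\item With the weights $\omega_i$ of a bias-corrected RDD estimator, report
\[
\hat\tau=\sum_i\omega_i(Y_i-\hat\gamma^\top W_i)=\hat\tau^y-\hat\gamma^\top\hat\tau^w .
\]
\end{enumerate}

The estimator has the same two terms as that of Singh and Stewart, and only the weight differs. The rank of the sorting mechanism is not an input.

\subsection{Strength of identification}

One may worry that \eqref{eq:cov} is nearly collinear even when $D$ predicts $W$ well. The following bound shows that this happens only if some placebo regression is close to a step function.

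\begin{proposition}[Strength]\label{prop:strength}
Take expectations given $D\in I$, and suppose that $W$ is normalized so that $\E[x(D)x(D)^\top]$ is the identity. For $\gamma\in\mathbb R^q$ and $\delta=\gamma^\top\mu$,
\[
\min_\Gamma\E\big\|\Gamma x(D)-\mu(D)\mu(D)^\top\gamma\big\|^2\ \ge\ \inf_{\Lambda\subset\mathbb R,\ |\Lambda|\le q+1}\E\dist\{\delta(D),\Lambda\}^2 .
\]
If $\delta(D)$ has a density bounded by $\bar f$, the right side is at least $1/\{12\bar f^2(q+1)^2\}$.
\end{proposition}

\section{Bias corrected inference}\label{sec:inf}

\begin{assumption}[Sampling and weights]\label{a:weights}
The data are $n$ independent copies of $(Y,D,W)$, and the density of $D$ is bounded near zero. The bandwidth satisfies $h_n\to0$ and $nh_n\to\infty$. The weights $\omega_i$ depend only on $D_1,\dots,D_n$, vanish when $|D_i|>Ch_n$ for a constant $C$, and satisfy $\max_i|\omega_i|=O_p\{(nh_n)^{-1}\}$. For every quadratic polynomial $p$,
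\[
\sum_{D_i\ge0}\omega_ip(D_i)=p(0)=-\sum_{D_i<0}\omega_ip(D_i).
\]
\end{assumption}

These are standard properties of the bias-corrected local linear weights of Calonico et al.\ (2014). They hold with the usual compactly supported kernels and a pilot bandwidth of order $h_n$, when the density of $D$ has positive one-sided limits.

\subsection{Consistency}

We first show that the fully nonparametric model can be estimated. In this subsection, $\cB$ contains all bounded Borel functions of a Euclidean $W$. Let $\cP_n$ be nested finite partitions that generate the Borel sets. Let $\cF_n$ be the functions into $[-1,1]$ that are constant on the cells of $\cP_n$. Define
\[
\rho_n(\tilde g,\varphi,h)=\sup_{x}\Big|\frac1n\sum_{i:\,D_i\in I,\ D_i\le x}\big[\{Y_i-\tilde g(D_i)\}\varphi(W_i)-h(W_i)\big]\Big| .
\]
Let $\hat g$ minimize $\max_{\varphi\in\cF_n}\min_{h\in C_0\cF_n}\rho_n(\tilde g,\varphi,h)$ over functions $\tilde g$ whose supremum norm and Lipschitz constant are at most $C_0$. Let $\hat h$ be the inner minimizer for $\hat g$ and $\varphi=1$.

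\begin{proposition}[Nonparametric consistency]\label{prop:np}
Let Assumptions~\ref{a:placebo}--\ref{a:weights} hold, with $Y$ bounded and $|\cP_n|=o(nh_n)$. Suppose that $C_0$ bounds the supremum norm and Lipschitz constant of $g$, and that $\|h_\varphi\|_\infty\le C_0\|\varphi\|_\infty$. Then $\sum_i\omega_i\{Y_i-\hat h(W_i)\}\to\tau_0$ in probability.
\end{proposition}

\subsection{Bias correction and asymptotic normality}

We now return to the finite-dimensional $\cB$ and the estimator $\hat\tau$.

\begin{assumption}[Regularity]\label{a:reg}
The functions $\E_dW$, $\E_dY$ and $\E_d[WY]$ are Lipschitz on $I$. Near the cutoff, $\E[Y\mid D=d]$ and $\E[W\mid D=d]$ have bounded third derivatives on each side, and for each $\gamma$ the variance $\Var(Y-\gamma^\top W\mid D=d)$ is bounded away from zero. The moment $\E[Y^4\mid D=d]$ is bounded on $I$ and near the cutoff.
\end{assumption}

Let $\hat e_i$ be $Y_i-\hat\gamma^\top W_i$ minus the estimated limit of its mean on the side of unit $i$. That limit is $\pm\sum\omega_j(Y_j-\hat\gamma^\top W_j)$, summed over that side. Put $\hat s^2=\sum_i\omega_i^2\hat e_i^2$.

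\begin{theorem}[Limit distribution]\label{thm:clt}
Let Assumptions~\ref{a:placebo}--\ref{a:rel}, \ref{a:weights} and~\ref{a:reg} hold, with $nh_n^7\to0$. There is a solution $(\Gamma^*,\gamma^*)$ of \eqref{eq:cov} such that $\hat\gamma=\gamma^*+O_p(n^{-1/2})$. Moreover,
\[
\hat\tau=\sum_i\omega_i(Y_i-\gamma^{*\top}W_i)+O_p(n^{-1/2}),\qquad
\frac{\hat\tau-\tau_0}{\hat s}\xrightarrow{d}N(0,1),
\]
and $\hat s$ has exact order $(nh_n)^{-1/2}$ in probability.
\end{theorem}

With $h_n\asymp n^{-1/5}$, the rate is the usual $n^{-2/5}$. The standard error treats $\hat\gamma$ as known. By contrast, the local instrumental variable weight of Singh and Stewart is estimated within the shrinking bandwidth, so its error enters the limit whenever $\tau^w\neq0$.

\section{Discussion}\label{sec:disc}

Under an additive direct effect and Assumption~\ref{a:bridge}, a placebo outcome that detects manipulation can also correct for it. The sorting mechanism decides whether a placebo treatment is needed. Given relevance, it is not needed for finite-rank sorting or for a manipulated score with Gaussian noise.

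The results have limits. Additivity must hold on the whole window, and it cannot be weakened to continuity. Assumption~\ref{a:bridge} excludes some familiar measurement laws. In the infinite-dimensional case we prove consistency but no rate, and we expect slow convergence because the argument uses analytic continuation. Theorem~\ref{thm:clt} is pointwise in the data generating process, so it does not cover weak placebo outcomes.

\section*{References}
\begingroup\small
\begin{description}[leftmargin=1.5em,itemsep=0pt]
\item Angrist, J., Imbens, G. and Krueger, A. (1999). Jackknife instrumental variables estimation. \emph{J. Appl. Econometrics} 14.
\item Ben-Moshe, D., D'Haultf\oe uille, X. and Lewbel, A. (2017). Identification of additive and polynomial models of mismeasured regressors without instruments. \emph{J. Econometrics} 200.
\item Calonico, S., Cattaneo, M. and Titiunik, R. (2014). Robust nonparametric confidence intervals for regression-discontinuity designs. \emph{Econometrica} 82.
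\item Cowen, M. and Douglas, R. (1978). Complex geometry and operator theory. \emph{Acta Math.} 141.
\item Deaner, B. (2018). Proxy controls and panel data. arXiv:1810.00283.
\item Duren, P., Romberg, B. and Shields, A. (1969). Linear functionals on $H^p$ spaces with $0<p<1$. \emph{J. Reine Angew. Math.} 238.
\item Eckles, D., Ignatiadis, N., Wager, S. and Wu, H. (2020). Noise-induced randomization in regression discontinuity designs. arXiv:2004.09458.
\item Fr\"olich, M. and Huber, M. (2019). Including covariates in the regression discontinuity design. \emph{J. Bus. Econ. Statist.} 37.
\item Gerard, F., Rokkanen, M. and Rothe, C. (2020). Bounds on treatment effects in regression discontinuity designs with a manipulated running variable. \emph{Quant. Econ.} 11.
\item Hahn, J., Todd, P. and van der Klaauw, W. (2001). Identification and estimation of treatment effects with a regression-discontinuity design. \emph{Econometrica} 69.
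\item Henry, M., Kitamura, Y. and Salani\'e, B. (2014). Partial identification of finite mixtures in econometric models. \emph{Quant. Econ.} 5.
\item Hu, Y., Schennach, S. and Shiu, J.-L. (2022). Identification of nonparametric monotonic regression models with continuous nonclassical measurement errors. \emph{J. Econometrics} 226.
\item Kitamura, Y. and Laage, L. (2018). Nonparametric analysis of finite mixtures. arXiv:1811.02727.
\item Kivva, Y., Salehkaleybar, S. and Kiyavash, N. (2023). A cross-moment approach for causal effect estimation. \emph{NeurIPS}.
\item Kuroki, M. and Pearl, J. (2014). Measurement bias and effect restoration in causal inference. \emph{Biometrika} 101.
\item Lee, D. (2008). Randomized experiments from non-random selection in U.S. House elections. \emph{J. Econometrics} 142.
\item Lewbel, A. (2007). Estimation of average treatment effects with misclassification. \emph{Econometrica} 75.
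\item Lewbel, A. (2012). Using heteroscedasticity to identify and estimate mismeasured and endogenous regressor models. \emph{J. Bus. Econ. Statist.} 30.
\item McCrary, J. (2008). Manipulation of the running variable in the regression discontinuity design: A density test. \emph{J. Econometrics} 142.
\item Miao, W., Geng, Z. and Tchetgen Tchetgen, E. (2018). Identifying causal effects with proxy variables of an unmeasured confounder. \emph{Biometrika} 105.
\item Newey, W. and Powell, J. (2003). Instrumental variable estimation of nonparametric models. \emph{Econometrica} 71.
\item Park, C., Richardson, D. and Tchetgen Tchetgen, E. (2024). Single proxy control. \emph{Biometrics} 80.
\item Rakshit, P., Shi, X. and Tchetgen Tchetgen, E. (2025). Adaptive proximal causal inference with some invalid proxies. arXiv:2507.19623.
\item Schennach, S. and Hu, Y. (2013). Nonparametric identification and semiparametric estimation of classical measurement error models without side information. \emph{J. Amer. Statist. Assoc.} 108.
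\item Singh, R. and Stewart, M. (2025). Placebo discontinuity design. arXiv:2507.12693.
\item Vollmer, S., Pfister, N. and Weichwald, S. (2026). Identifying causal effects using a single proxy variable. arXiv:2604.09135.
\item Xu, L. and Gretton, A. (2023). Kernel single proxy control for deterministic confounding. arXiv:2308.04585.
\item Yatchew, A. (1997). An elementary estimator of the partial linear model. \emph{Econ. Lett.} 57.
\end{description}
\endgroup

\appendix
\numberwithin{lemma}{section}

\section{Identification proof}

\subsection{Factuals}

\begin{proof}[Proof of Lemma~\ref{lem:factuals}]
Put $\delta=\tilde g-g$. By Assumptions~\ref{a:add} and~\ref{a:bridge},
\[
\E_d[\{Y-\tilde g(d)\}\varphi(W)]=\E_dh_\varphi(W)-\delta(d)\,\E_d\varphi(W).
\]
The left side belongs to $\cH$ for every $\varphi$ exactly when $\delta\cH\subset\cH$.

Next, $\E_+Y(0)=g(0)+\E_+h_1(W)$ and $\E_-Y=g(0)+\E_-h_1(W)$. Hence $\tau_0=\tau^y-\Delta h_1$. With $\varphi=1$, the display gives $\delta(d)=\E_d(h_1-\tilde h_1)(W)$, so $\jump(\delta)=\Delta h_1-\Delta\tilde h_1$.
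\end{proof}

\subsection{Exact condition}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]\leavevmode
\begin{enumerate}
\item \emph{Sufficiency.} The direct effect and the bridges $h'_\varphi$ of any rival model solve \eqref{eq:moment}. Lemma~\ref{lem:factuals}, applied to the rival, shows that its treatment effect is $\tau^y-\Delta h_1'$. Applied to the true model, the lemma shows that this number is $\tau_0$.

\item \emph{A hidden bit.} Suppose that a multiplier $\delta(d)=\E_dh(W)$ has a nonzero jump. Rescale so that $\|h\|_\infty\le1/2$, and put $\delta(0)=\E_-h(W)$ and $\delta_+=\E_+h(W)$. On $\{D\in I\}$, let $V=(D,U,W)$, $m=g(D)+b(U,W)$, and
\[
\zeta=\frac{\operatorname{sign}(Y-m)-\E[\operatorname{sign}(Y-m)\mid V]}{\E[\,|Y-m|\mid V]}.
\]
Then $\zeta$ is bounded, $\E[\zeta\mid V]=0$ and $\E[\zeta Y\mid V]=1$. Fix $s\ne0$ with $|s\zeta|\le1/2$. Draw $\Xi\in\{-1,1\}$ with
\[
\E[\Xi\mid V,Y]=\delta(D)+s\{1-\delta(D)^2\}\zeta .
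\]
Outside $I$, draw $\Xi$ independently with mean $\delta_+$.

\item \emph{The rival model.} On $I$ we have $\Pr(\Xi=\xi\mid V)=\{1+\xi\delta(D)\}/2$, which is free of $W$. Thus Assumption~\ref{a:placebo} holds for the confounder $(U,\Xi)$. Also
\[
\E[Y\mid V,\Xi=\xi]=m+\frac{\xi s\{1-\delta(D)^2\}}{1+\xi\delta(D)}=m+s\xi-s\delta(D).
\]
For $D\ge0$, replace the unobserved $Y(0)$ by $Y(0)+s\{\Xi-\delta(0)\}$. Assumption~\ref{a:add} now holds with $g-s\delta$ and $b+s\Xi$. Assumption~\ref{a:bridge} holds because $\E_d[\Xi\varphi(W)]=\delta(d)\E_d\varphi(W)$ belongs to $\cH$, and because $\E_+\Xi=\E_+h(W)$. The observed variables are unchanged, so Assumption~\ref{a:rel} holds. The treatment effect is now $\tau_0-s\jump(\delta)\neq\tau_0$.\qedhere
\end{enumerate}
\end{proof}

\subsection{Technical lemma}

\begin{lemma}[Eigenvalues along an entire family]\label{lem:eig}
Let $\cX$ be a complex Banach space, $\cX_0$ a closed subspace, and $T$ a bounded operator on $\cX_0$. Let $k_1,\dots,k_K:\C\to\cX$ be entire, and let $S(z)$ be the span of $k_1(z),\dots,k_K(z)$. Then only countably many eigenvalues of $T$ have an eigenvector in $\bigcup_{z\in\C}S(z)$.
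\end{lemma}

\begin{proof}
We use induction on $K$, the case $K=0$ being empty. Eigenvectors for distinct eigenvalues are independent, so each $z$ contributes at most $K$ eigenvalues. We may therefore discard any countable set of $z$, including the zeros of a nonzero entire function.

Call entire functions $c_1,\dots,c_K$, not all identically zero, a \emph{relation} if $\sum_i\eta_ic_i(z)=0$ whenever $\sum_i\eta_ik_i(z)$ is an eigenvector. A relation completes the induction step. Indeed, suppose $c_K\not\equiv0$. Where $c_K(z)\ne0$, each eigenvector in $S(z)$ equals
\[
\sum_{i<K}\frac{\eta_i}{c_K(z)}\{c_K(z)k_i(z)-c_i(z)k_K(z)\},
\]
so it lies in the span of $K-1$ entire functions. There are four cases.
\begin{enumerate}
\item \emph{The $k_i(z)$ are dependent at every $z$.} Let $r<K$ be the largest dimension of $S(z)$, attained by $k_1,\dots,k_r$ at some point after relabeling. Apply $r$ bounded functionals that keep these vectors independent. The resulting determinant is a nonzero entire function. Off its zeros, $k_1(z),\dots,k_r(z)$ span $S(z)$, and the induction hypothesis applies.

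\item \emph{Some $k_j(z_0)$ is outside $\cX_0$.} By the Hahn--Banach theorem, a bounded functional $\ell$ vanishes on $\cX_0$ but not at $k_j(z_0)$. Then $c_i=\ell\circ k_i$ is a relation.

\item \emph{All $k_i$ take values in $\cX_0$, and $k_1(z_0),\dots,k_K(z_0),Tk_j(z_0)$ are independent for some $z_0$ and $j$.} Choose a bounded linear map $L:\cX\to\C^{K+1}$ that keeps them independent. Put
\[
c_i(z)=\det\{Lk_1(z),\dots,Lk_K(z),LTk_i(z)\}.
\]
Then $c_j(z_0)\ne0$. If $v=\sum_i\eta_ik_i(z)$ is an eigenvector, then $Tv\in S(z)$. Hence $\sum_i\eta_ic_i(z)=\det\{Lk_1(z),\dots,Lk_K(z),LTv\}=0$, and we have a relation.

\item \emph{None of the above.} Choose a bounded linear map $L:\cX\to\C^K$ such that $Q(z)=\{Lk_1(z),\dots,Lk_K(z)\}$ is invertible somewhere. Off the discrete zero set of $\det Q$, the $k_i(z)$ are independent and each $Tk_j(z)$ lies in $S(z)$. There $T$ acts on $S(z)$ through the matrix
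\[
Q(z)^{-1}\{LTk_1(z),\dots,LTk_K(z)\}.
\]
Its eigenvalues are eigenvalues of $T$, so their moduli are at most $\|T\|$. The coefficients of its characteristic polynomial are therefore bounded, and they are holomorphic off a discrete set. By Riemann's removable singularity theorem and Liouville's theorem, they are constant. These values of $z$ thus contribute at most $K$ eigenvalues in total.\qedhere
\end{enumerate}
\end{proof}

\subsection{Main result}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\delta$ be a multiplier.
\begin{enumerate}
\item \emph{Multiplication is bounded.} The subspace $\mathcal N=\{h\in\cB:\E_dh(W)=0\text{ for all }d\in I\}$ is closed. With the quotient norm, $\cH\cong\cB/\mathcal N$ is a Banach space on which evaluation at each $d$ is continuous. If $\psi_m\to\psi$ and $\delta\psi_m\to\chi$ in $\cH$, then $\chi=\delta\psi$ pointwise. By the closed graph theorem, multiplication by $\delta$ is bounded on $\cH$.

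\item \emph{Its values are eigenvalues.} Let $\cX$ be the complex Banach space of bounded real-linear maps $\cB\to\C$. Let $\cX_0$ consist of those that vanish on $\mathcal N$, viewed as functionals on $\cH$. Then $(Tv)(\psi)=v(\delta\psi)$ defines a bounded operator on $\cX_0$. The functional $e_d(h)=\E_dh(W)$ belongs to $\cX_0$ and is nonzero, because $e_d(1)=1$. It satisfies
\[
Te_d=\delta(d)e_d .
\]

\item \emph{There are countably many values.} If $\cH$ is finite-dimensional, $T$ has finitely many eigenvalues. Under Assumption~\ref{a:sort}, define $k_j(z)\in\cX$ by
\[
k_j(z)(h)=\E[F_j(z,U)\,\kappa h(U)].
\]
By Cauchy's estimate, the $m$th Taylor coefficient of $F_j(\cdot,U)$ has $L^1$ norm at most $R^{-m}\E\sup_{|z|\le R}|F_j(z,U)|$ for every $R$. Hence $k_j$ is entire. By Assumption~\ref{a:placebo},
\[
e_d=\sum_ja_j(d)\,k_j\{t(d)\}\in S\{t(d)\}.
\]
Lemma~\ref{lem:eig} now shows that $\delta(I)$ is countable.

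\item \emph{Conclusion.} Since $\delta\in\cH$ is continuous, $\delta(I)$ is an interval. It is therefore a point. Constants have jump zero, so Lemma~\ref{lem:factuals} gives the remaining claims.\qedhere
\end{enumerate}
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:score}]
Assumption~\ref{a:placebo} holds by construction. The continuity required in Section~\ref{sec:id} follows from dominated convergence. With $\sigma_0=\inf\sigma$, we have
\[
|\mathsf n_u(z)|\le\sigma_0^{-1}\exp\{(\operatorname{Im}z)^2/(2\sigma_0^2)\}\qquad\text{for all }u.
\]
Put $p_0=1$ and $F_j(z,u)=p_j(u)\mathsf n_u(z)$ for $0\le j\le J$. Dividing the first line of \eqref{eq:score} by the marginal density gives Assumption~\ref{a:sort}.

For relevance, let $\E_dh(W)=0$ on $I$, and define the entire functions $H_j(z)=\E[F_j(z,U)\kappa h(U)]$. Then $H_0=\sum_{j\ge1}\alpha_jH_j$ on $I$. On $(-\epsilon,-r_1)$ every $\alpha_j$ vanishes, so $H_0\equiv0$. Put $r_{J+1}=0$. On $(-r_1,-r_2)$ only $\alpha_1$ is nonzero, so $H_1\equiv0$. Continuing in this way, every $H_j$ vanishes. By the second line of \eqref{eq:score}, $\E_+h(W)$ is proportional to
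\[
H_0(0)+\sum_{j\ge1}\int_{-r_j}^0 H_j(x)\alpha_j(x)\ell_j(0\mid x)\,dx=0.\qedhere
\]
\end{proof}

\section{Dropping Assumption~\ref{a:sort} or Assumption~\ref{a:add}}

\begin{proof}[Proof of Proposition~\ref{prop:limits}(a)]\leavevmode
\begin{enumerate}
\item \emph{The design.} Let $L(x)=e^{-|x|}/2$, so that convolution with $L$ inverts $1-\partial^2$. Take $I=[-1,0)$ and $U$ uniform on $[-1,0]$. Let $W-U$ have density $L$, independently of $(U,D)$. Let $f(d\mid u)$ equal $L(d-u)$ on $I$ and $1/4$ on $[0,1]$, with the remaining mass elsewhere. Then $U$ is uniform at the cutoff. If $\E_dh(W)=0$ on $I$, applying $1-\partial^2$ to $\int_{-1}^0L(d-u)\kappa h(u)\,du$ gives $\kappa h=0$ on $[-1,0]$. So Assumption~\ref{a:rel} holds.

\item \emph{Confounding that imitates a direct effect.} Take a smooth $\delta\ge0$, not identically zero, with compact support in $(-1,0)$. Put $p_w(d)=\int_{-1}^0L(d-u)L(w-u)\,du$ and
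\[
b_\delta(u,w)=\frac{(1-\partial^2)(\delta p_w)(u)}{L(w-u)}=\delta(u)-\frac{2\delta'(u)p_w'(u)+\delta''(u)p_w(u)}{L(w-u)} .
\]
This is bounded, since $L(w-v)\le eL(w-u)$ for $u,v\in[-1,0]$. We have
\[
\int_{-1}^0L(d-u)\,b_\delta(u,w)L(w-u)\,du=\delta(d)p_w(d).
\]
Hence $\E[b_\delta(U,W)\mid D=d,W]=\delta(d)$ on $I$.

\item \emph{Bridges.} Let $P_\varphi(d)=\int_{-1}^0L(d-u)\kappa\varphi(u)\,du$. As a function of $u$,
\[
\E[b_\delta\varphi(W)\mid U=u]=(1-\partial^2)(\delta P_\varphi)=\delta\,\kappa\varphi-2\delta'P_\varphi'-\delta''P_\varphi .
\]
The function $\kappa\varphi$ has a Lipschitz derivative, and $P_\varphi''=P_\varphi-\kappa\varphi$ on $(-1,0)$. So the right side has compact support and a Lipschitz derivative. It has a bounded bridge as in Example~\ref{ex:bridge}(c).

\item \emph{The two models.} In the first, both potential outcomes are independent fair coins, so $\tau_0=0$. In the second, change only the law of $Y(0)$ for $D\in[-1,0]$. Give it success probability $1/2+s\{b_\delta(U,W)-\delta(D)\}$ for a small $s>0$. By step 2, the observed law is unchanged. By step 3 with $\varphi=1$, the treatment effect is $-s\int\delta P_1<0$.\qedhere
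\end{enumerate}
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:limits}(b)]
We use the freedom to remix latent classes studied by Henry et al.\ (2014). Let $\pi_u(d)$ be the type shares, with limits $\pi_u^\pm$. Let $\kappa_u$ be the placebo laws, and let $m_u(d)=\E[Y\mid D=d,U=u]$, with left limit $m_u^-$. Then
\[
\tau^y-\tau_0=\sum_{u<v}(\pi_v^+\pi_u^--\pi_u^+\pi_v^-)(m_v^--m_u^-).
\]
Some term is nonzero, say that for types 1 and 2. For a small $s>0$, set
\[
\pi_1'=\pi_1+s\pi_2,\qquad \pi_2'=(1-s)\pi_2,\qquad \kappa_2'=\frac{\kappa_2-s\kappa_1}{1-s},\qquad m_1'=\frac{\pi_1m_1+s\pi_2m_2}{\pi_1+s\pi_2},
\]
and leave everything else unchanged. Extend the untreated means to the cutoff by continuity. The new model is in the class. Both $\sum_u\pi_u\kappa_u$ and $\sum_u\pi_um_u\kappa_u$ are unchanged, and hence so is the observed law. However, $\E_+Y(0)=\sum_u\pi_u^+m_u^-$ changes by
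\[
\frac{s(m_2^--m_1^-)(\pi_1^+\pi_2^--\pi_2^+\pi_1^-)}{\pi_1^-+s\pi_2^-}\ne0.\qedhere
\]
\end{proof}

\section{Strength proof}

\begin{proof}[Proof of Proposition~\ref{prop:strength}]
The first coordinate of $\delta x$ is $\delta$, which is linear in $x$. So the left side equals the minimum of $\E\|\delta(D)x(D)-Bx(D)\|^2$ over square matrices $B$. The minimizer $B=\E[\delta xx^\top]$ is symmetric. Let $\Lambda$ be its spectrum, which has at most $q+1$ points. Since $\|x(d)\|\ge1$,
\[
\|\delta(d)x(d)-Bx(d)\|\ge\dist\{\delta(d),\Lambda\}.
\]
This proves the first claim. For the second, put $r_0=1/\{2\bar f(q+1)\}$. The distance exceeds $r$ with probability at least $1-r/r_0$. Its second moment is therefore at least $\int_0^{r_0}2r(1-r/r_0)\,dr=r_0^2/3$.
\end{proof}

\section{Consistency proof}

Under Assumption~\ref{a:weights}, only $O_p(nh_n)$ weights are nonzero. Together with the Cauchy--Schwarz inequality, this gives
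\begin{equation}\label{eq:w}
\sum_i|\omega_i|=O_p(1),\qquad \sum_i\omega_i^2\asymp_p(nh_n)^{-1}.
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:np}]
The proof is a compactness argument in the manner of Newey and Powell (2003). Let $\rho$ be the population version of $\rho_n$. In steps 2 and 3, expectations and $L^p$ spaces refer to the law given $D\in I$.
\begin{enumerate}
\item \emph{Uniform convergence.} At any fixed radius, the admissible $(\tilde g,\varphi,h)$ have a supremum-norm net of log-cardinality $O(|\cP_n|)$. The indicators $1\{D\le x\}$ can be bracketed using a finite grid. Since $|\cP_n|=o(n)$, Hoeffding's inequality gives $\sup|\rho_n-\rho|\to0$ in probability.

\item \emph{Approximation.} Let $G_x(W)=\Pr(D\le x\mid W)$. For $\varphi\in\cF_n$,
\[
\rho(g,\varphi,\E[h_\varphi\mid\cP_n])\le C_0\sup_x\E\big|G_x-\E[G_x\mid\cP_n]\big|\to0 .
\]
The limit uses martingale convergence and the compactness of $\{G_x\}$ in $L^1$. By step 1, both $\max_\varphi\min_h\rho(\hat g,\varphi,h)$ and $\rho(\hat g,1,\hat h)$ tend to zero in probability.

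\item \emph{Limit points.} Take any deterministic admissible sequence $(g^{(n)},h^{(n)})$ along which these two quantities tend to zero. Any subsequence has a further subsequence on which $g^{(n)}\to\tilde g$ uniformly and $h^{(n)}\to\tilde h_1$ weak-star in $L^\infty$. For $\varphi\in\bigcup_m\cF_m$, a weak-star limit of the inner minimizers is bounded by $C_0$ and solves \eqref{eq:moment} for almost every $d$. By continuity, it does so for every $d$. For a general $|\varphi|\le1$, approximate by $\E[\varphi\mid\cP_m]$ and take another weak-star limit. Thus $\tilde g$ is compatible, and Theorem~\ref{thm:main} gives $\Delta\tilde h_1=\tau^y-\tau_0$.

A null set for $W$ is null under every $\E_d$ and under $\E_-$ by continuity, and under $\E_+$ by Assumption~\ref{a:rel}. So $\Delta$ is weak-star continuous, and $\Delta h^{(n)}\to\tau^y-\tau_0$. It follows that $\Delta\hat h\to\tau^y-\tau_0$ in probability.

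\item \emph{The RDD step.} Summing over cells and using Cauchy--Schwarz with \eqref{eq:w},
\[
\sup_{h\in\cF_n}\Big|\sum_i\omega_i\{h(W_i)-\E[h(W_i)\mid D_i]\}\Big|=O_p\big[\{|\cP_n|/(nh_n)\}^{1/2}\big]=o_p(1).
\]
The total variation limits at the cutoff give $\sum_i\omega_i\E[h(W_i)\mid D_i]=\Delta h+o_p(1)$, uniformly over $|h|\le1$. Similarly, $\sum_i\omega_iY_i=\tau^y+o_p(1)$. Combining these with step 3 proves the claim.\qedhere
\end{enumerate}
\end{proof}

\section{Bias corrected inference proof}

\begin{proof}[Proof of Theorem~\ref{thm:clt}]
Let $M=\E[R(D)^\top R(D)\mid D\in I]$ and $v=\E[R(D)^\top c(D)\mid D\in I]$.
\begin{enumerate}
\item \emph{The limit.} Let $\beta$ solve \eqref{eq:cov}, so that $v=M\beta$. Put $\beta^*=M^+v$, with $M^+$ the Moore--Penrose inverse. Then $\beta^*-\beta\in\ker M$. So $R(d)\beta^*=c(d)$ almost everywhere, and by continuity everywhere on $I$. Hence \eqref{eq:tau} holds for $\gamma^*$.

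\item \emph{The moment matrices.} Condition on $D_1,\dots,D_n$. The number of blocks $N_b$ has order $n/k$ in probability. By the Lipschitz conditions, the mean of $R_{ij}^\top c_{lm}$ differs from $R(D_i)^\top c(D_i)$ by at most a constant times the width of the block. The widths sum to at most $\epsilon$. So the conditional mean of $\hat v$ is the sample average of $R(D_i)^\top c(D_i)$ over $I$ plus $O_p(k/n)$. This equals $v+O_p(n^{-1/2})$.

Within a block, terms on disjoint quadruples are independent, and at most a fraction $16/k$ of pairs of quadruples overlap. The terms have bounded second moments, and blocks are independent. The conditional variance of each entry of $\hat v$ is therefore $O\{1/(kN_b)\}=O_p(1/n)$. Thus $\hat v=v+O_p(n^{-1/2})$, and likewise $\hat M=M+O_p(n^{-1/2})$.

\item \emph{Inversion.} The matrix $\hat M$ is symmetric. By Weyl's inequality, with probability tending to one, the threshold retains exactly the eigenvalues near the nonzero eigenvalues of $M$. On that event,
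\[
\hat M^\dagger=\frac1{2\pi i}\oint z^{-1}(z-\hat M)^{-1}dz
\]
for a fixed contour that encloses those eigenvalues and excludes zero. The resolvent identity gives $\hat M^\dagger=M^++O_p(n^{-1/2})$. Hence $\hat\gamma=\gamma^*+O_p(n^{-1/2})$. Since $W$ is bounded, \eqref{eq:w} gives the stated expansion of $\hat\tau$.

\item \emph{Normality.} Let $Y_i^*=Y_i-\gamma^{*\top}W_i$, $e_i=Y_i^*-\E[Y_i^*\mid D_i]$, and $s^2=\sum_i\omega_i^2\E[e_i^2\mid D_i]$. Then $s^2\asymp_p(nh_n)^{-1}$. The weights reproduce quadratics, so a Taylor expansion and \eqref{eq:tau} give
\[
\sum_i\omega_i\E[Y_i^*\mid D_i]=\tau_0+O_p(h_n^3).
\]
Both $h_n^3$ and $n^{-1/2}$ are $o_p(s)$. Also
\begin{equation}\label{eq:lyap}
s^{-4}\sum_i\omega_i^4\,\E[e_i^4\mid D_i]=O_p\{(nh_n)^{-1}\}=o_p(1).
\end{equation}
Lyapunov's theorem, applied conditionally, gives $(\hat\tau-\tau_0)/s\xrightarrow{d}N(0,1)$.

\item \emph{The standard error.} By \eqref{eq:lyap} and Chebyshev's inequality, $\sum_i\omega_i^2e_i^2/s^2\to1$ in probability. The weight $\hat\gamma$ and the estimated one-sided limits are consistent, and $W$ is bounded. Hence $\max_{i:\omega_i\ne0}|\hat e_i-e_i|=o_p(1)$. The triangle inequality now gives $\hat s/s\to1$ in probability.\qedhere
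\end{enumerate}
\end{proof}

\end{document}
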